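# Parallel Maximization of Separable Submodular Sums Beyond One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel versions of double greedy aim to retain its approximation ratio of 1/2. We show that one can do better on *separable sums*, which consist of an affine function plus concave functions of non-negative weighted sums. We assume that the objective is non-negative and is given explicitly, with piecewise linear concave functions. There is a constant $\alpha^*\in[0.524,\,0.709]$ with two properties. For every fixed $\varepsilon>0$, a randomized algorithm achieves ratio $\alpha^*-\varepsilon$ in nearly linear work and polylogarithmic depth. Under the Unique Games Conjecture, every ratio above $\alpha^*$ is NP-hard to achieve. The bound $\alpha^*>1/2$ follows from a structural theorem: after independent noise is applied, every non-negative separable sum is at least 3/5 of a directed cut function that dominates it. We do not determine the numerical value of $\alpha^*$.

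## 1 Introduction

Double greedy [1] maximizes a non-negative submodular function to within a factor 1/2, and polynomially many value queries cannot give a better constant [2]. Pan et al. [3] parallelize it in two ways. One gives up an additive amount in the guarantee, and the other keeps the factor 1/2 by coordinating its threads.

Their fast implementations do not treat the objective as a black box. They maintain statistics of a *separable sum*, a class that includes graph and hypergraph cuts, coverage minus cost, and facility location minus cost. The query lower bound does not apply to an algorithm that sees this structure. However, we know of no earlier constant above 1/2 for the whole class, even for sequential algorithms.

We ask what ratio is achievable on separable sums, and how much of it a parallel algorithm must give up. Our contributions are as follows. Items 2–4 concern non-negative objectives in the explicit form of Section 2.

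1. For every separable sum $F$ we construct a submodular quadratic $Q\ge F$. If $F\ge0$, flipping each membership of a set $X$ with probability 1/5 gives expected value at least $\frac35Q(X)$ (Theorem 4.1).
2. We deduce a polynomial-time 0.524-approximation (Theorem 6.1).
3. For fixed $\varepsilon$, we achieve ratio $\alpha^*-\varepsilon$ with $O(N\log^3N)$ work and $O(\log^3N)$ depth on inputs of size $N$ (Theorem 6.2). Here $\alpha^*\ge0.524$ is the integrality ratio of a semidefinite relaxation.
4. Under the Unique Games Conjecture, every ratio above $\alpha^*$ is NP-hard to achieve. Ratio 0.709 is already hard for coverage minus cost (Theorem 6.3).

Thus, under the conjecture and NP $\not\subseteq$ BPP, parallelism costs an arbitrarily small amount in approximation on this class. Items 3 and 4 build on the theory of Raghavendra and Steurer [4, 5]. That theory concerns terms of bounded arity, and does not say whether the threshold exceeds 1/2. The main new step is item 1.

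## 2 Submodular maximization of separable sums

Let $V$ have $n$ elements, and write $w(X)=\sum_{i\in X}w_i$. A function is *affine* if it has the form $c+v(X)$, with arbitrary signs. A *separable sum* is

$$F(X)=c+v(X)+\sum_l g_l(w_l(X)),\qquad w_l\ge0,\quad g_l\text{ concave}.$$

It is submodular. We write $F^*=\max_XF(X)$. When we assume $F\ge0$, the assumption concerns the total and not the individual terms.

Each $g_l$ is evaluated at finitely many points, so it can be taken to be piecewise linear. It is then an affine function plus one *threshold term* $\min\{w(X),B\}$ per breakpoint, for suitably rescaled $w$ [6].

Our algorithms receive $F$ as an affine function and a list of threshold terms with rational data. The input size $N$ is $n$ plus the number of non-zero weights in the list. Work and depth refer to a randomized PRAM with unit-cost real arithmetic.

Call $f(X)=\min\{w(X),1\}$ *normalized* if $0\le w_i\le1$ for all $i$ and $k:=w(V)\ge2$.

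**Lemma 2.1.** *Up to an affine function, each threshold term equals $0$, $af(X)$ or $af(V\setminus X)$, where $a>0$ and $f$ is normalized.*

*Proof.* We may assume $B>0$. Capping each weight at $B$ does not change the term. Let $K$ be the resulting total weight. If $K\le B$, the term is affine. If $K\ge2B$, divide by $B$.

Otherwise put $B'=K-B\in(0,B)$. Then

$$\min\{w(X),B\}=w(X)-B'+\min\{w(V\setminus X),B'\}.$$

Cap the weights in the last term at $B'$. Their total remains at least $2B'$. This is clear if no weight is capped, or if at least two are. If exactly one is capped, the others sum to at least $K-B=B'$. Now divide by $B'$. □

Given a normalized term, lay the elements in any order along $[0,k)$ as half-open intervals of lengths $w_i$. For $u\in[0,1)$, let $e(u)$ be the set of elements whose intervals meet $u+\mathbb Z$. Each interval contains at most one point of $u+\mathbb Z$, so $|e(u)|\ge\lfloor k\rfloor$.

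**Lemma 2.2.** *If $Y$ contains each $i$ independently with probability $p_i$, then*

$$1-E[f(Y)]\le\int_0^1\prod_{i\in e(u)}(1-p_i)\,du.$$

*Proof.* For uniform $u$, element $i$ lies in $e(u)$ with probability $w_i$. Hence $\Pr_u[e(u)\cap Y\ne\emptyset]\le\min\{w(Y),1\}$. Average over $Y$. □

## 3 A semidefinite relaxation

A *presentation* of $G$ is an expression $G=\sum_jh_j$. Each $h_j$ is a separable sum with rational data that depends only on a set $S_j$, its *scope*. Encode sets by $x\in\{\pm1\}^V$, and add a coordinate $x_0=1$.

The basic relaxation [4] chooses a positive semidefinite matrix $Y$ with unit diagonal, and a distribution $\mu_j$ on $\{\pm1\}^{S_j}$ for each $j$. It requires

$$E_{\mu_j}[x_ax_b]=Y_{ab}\qquad\text{for all }a,b\in S_j\cup\{0\}.$$

Let $\operatorname{sdp}(G)$ be the largest feasible value of $\sum_jE_{\mu_j}[h_j]$.

**Definition.** $\alpha^*$ is the largest $\alpha$ such that $\max G\ge\alpha\operatorname{sdp}(G)$ for every presentation of every $G\ge0$.

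We use two published results.

**Fact A** [7, 8]. Consider a directed cut function with non-negative arc weights, presented with one term per arc. Any feasible solution of the relaxation can be rounded in polynomial time to a cut with at least 0.874 times its value in expectation. Max-Dicut has a polynomial-time 0.874-approximation.

**Fact B** [4]. Fix a weighted average of $[0,1]$-valued terms with relaxation value $c$ and maximum $s<c$, and a small $\varepsilon>0$. Under the Unique Games Conjecture, it is NP-hard to distinguish maximum at least $c-\varepsilon$ from maximum at most $s+\varepsilon$. The hard instances are weighted averages of the same terms applied to other tuples of variables.

The following standard duality argument makes every term non-negative. It does not change the relaxation value.

**Lemma 3.1.** *Suppose $\sum_jh_j\ge0$ and each $h_j$ is submodular. There are affine functions $m_j$ on $S_j$ with $\sum_jm_j=0$ and $h_j+m_j\ge0$ for all $j$. For scopes of bounded size they can be found in polynomial time.*

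*Proof.* Minimize $\sum_jE_{\mu_j}[h_j]$ over local distributions with common marginals $p_i$. For fixed $p$, every submodular term is minimized by the random set $\{i:p_i\ge u\}$ with $u$ uniform [9]. So this linear program has value $\min\sum_jh_j\ge0$.

Its dual gives affine functions $m_j$ with sum zero and $\sum_j\min(h_j+m_j)\ge0$. Moving constants between the $m_j$ makes each minimum non-negative. □

## 4 Quadratic surrogates

For a normalized term $f$ with total weight $k$, put $s=w(X)$ and define

$$Q_f(X)=1+\frac34\Big(\frac45\Big)^{\lfloor k\rfloor}\frac{(s-1)(k-s)}{k-1}.$$

This is a concave quadratic in $w(X)$, so it is submodular. The *surrogate* $Q$ of $F$ is obtained by applying Lemma 2.1, keeping all affine parts, and replacing each $f$ by $Q_f$. Each term is handled without reference to the others.

Let $X^\eta$ be the set obtained from $X$ by flipping each membership independently with probability $\eta$.

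**Theorem 4.1.** *For every separable sum $F$ and every $X\subseteq V$,*

$$F(X)\le Q(X)\qquad\text{and}\qquad E[F(X^{1/5})]\ge\frac35Q(X)+\frac{F(\emptyset)+F(V)}5.$$

The proof is in Appendix A. The second inequality is an equality for affine functions. This is why arbitrarily large cancellations between terms cause no loss.

**Lemma 4.2.** *Let $Q\ge0$ be a submodular quadratic. In polynomial time one can construct a weighted digraph on $V$, a source $\sigma$ and a sink $\tau$, in which the arcs leaving $X\cup\{\sigma\}$ have weight $Q(X)$. Two elements of $V$ are adjacent only if their monomial occurs in $Q$.*

*Proof.* Write $Q$ with one term per monomial. Each term is submodular, so Lemma 3.1 makes all of them non-negative.

For a resulting term $h$ on two variables, put $d=h(10)+h(01)-h(00)-h(11)$. Then $0\le d\le h(10)+h(01)$. Give the two opposite arcs weights that sum to $d$ and are at most $h(10)$ and $h(01)$ respectively. What remains of $h$ is affine and non-negative.

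A non-negative affine function is a non-negative combination of $1$, $1[i\in X]$ and $1[i\notin X]$. These are represented by the arcs $\sigma\tau$, $i\tau$ and $\sigma i$. □

Moving $\sigma$ into a cut, or $\tau$ out of it, never lowers its value. So every cut yields a set $X$ with at least the same value under $Q$.

> **Algorithm 1: Surrogate rounding**
> 1. Form the surrogate $Q$ of $F$.
> 2. Apply Fact A to the digraph of Lemma 4.2, obtaining $X$.
> 3. Return $X^{1/5}$.

## 5 Parallel contraction

The second algorithm reduces the ground set to a constant number of classes, and then tries every union of classes. Fix a rational $\varepsilon\in(0,1/3]$. From here on, hidden constants may depend on $\varepsilon$.

By Lemma 2.1 we can write

$$F=c+\sum_ib_i\ell_i+\sum_la_lf_l,\qquad a_l,b_i\ge0.$$

Each $\ell_i$ is $1[i\in X]$ or $1[i\notin X]$. Each $f_l$ is a normalized term applied to $X$ or to $V\setminus X$. We describe terms applied to $X$, as the other case is symmetric. Put $W=\sum b_i+\sum a_l$. If $W=0$ then $F$ is constant, so assume $W>0$.

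Choose an integer $k_0$ with $(1-\varepsilon)^{k_0}\le\varepsilon$, and set

$$r=\lceil k_0^2/\varepsilon^2\rceil,\qquad m=\lceil(n+\ln(2/\varepsilon))/\varepsilon^2\rceil.$$

> **Algorithm 2: Parallel contraction**
> 1. Replace each $f_l$ with $k\ge k_0$ by the constant 1. Call the result $F'$.
> 2. For $j=1,\dots,m$ in parallel, draw a term with probability proportional to its coefficient $a_l$ or $b_i$.
>    - If it is a literal or the constant 1, call it $h_j$.
>    - Otherwise draw $r$ elements independently with probabilities $w_i/k$. Set $h_j(X)=\min\{\frac kr\cdot\#(\text{draws in }X),\,1\}$.
> 3. Partition $V$ by applying Lemma 5.2 to $H=\frac1m\sum_jh_j$.
> 4. Let $X$ maximize $H$ among unions of classes. Return $X^\varepsilon$.

**Lemma 5.1.** *Let $F\ge0$. Then:*

1. *$W\le9F^*$.*
2. *For every $X$, $F'(X)\ge F(X)$ and $E[F(X^\varepsilon)]\ge F'(X)-\varepsilon W$.*
3. *With probability at least $1-\varepsilon$, $|c+WH(X)-F'(X)|\le2\varepsilon W$ for all $X$.*

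*Proof.* (1) Let $U$ be a uniformly random set. Lemma 2.2 gives $E[f_l(U)]\ge3/4$, so

$$F^*\ge E[F(U)]-\tfrac12\big(F(\emptyset)+F(V)\big)\ge\tfrac14\sum_la_l.$$

Comparing the set that satisfies all the literals with its complement gives $\sum b_i\le F^*+\sum a_l\le5F^*$.

(2) Clearly $F'\ge F$. Every element belongs to $X^\varepsilon$ with probability at least $\varepsilon$. By Lemma 2.2, each replaced term therefore has expectation at least $1-\varepsilon$.

Every other term keeps at least a $1-\varepsilon$ fraction of its value in expectation. This is immediate for literals. For $f_l$ it follows from $\min\{s',1\}\ge(s'/s)\min\{s,1\}$, with $s=w(X)>0$ and $s'=w(X\cap X^\varepsilon)$.

(3) The sampled weight has mean $w(X)$ and standard deviation at most $k_0/\sqrt r\le\varepsilon$. Hence $|c+W\,E[H(X)]-F'(X)|\le\varepsilon W$. Hoeffding's inequality and a union bound over the $2^n$ sets finish the proof. □

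*Contracting* a class means identifying its variables. This adds their weights, so a separable sum remains a separable sum.

**Lemma 5.2.** *Let $H$ be an average of $m$ terms with values in $[0,1]$ and scopes of size at most $r$. With $O(m\log^3m)$ work and $O(\log^3m)$ depth, one can partition its variables into $O(1)$ classes so that the following holds with probability at least $1-\varepsilon$. After the classes are contracted and some set of at most $\varepsilon m$ terms is deleted, the relaxation value is at least $\max H-6\varepsilon$.*

The remaining terms keep their weight $1/m$. The proof is in Appendix B.

## 6 Analysis of algorithms

### 6.1 Approximation of surrogate rounding

**Theorem 6.1.** *On every non-negative separable sum given as in Section 2, Algorithm 1 runs in polynomial time and has expected value at least $0.524F^*$. Moreover, $\alpha^*\ge0.524$.*

*Proof.* We have $Q\ge F\ge0$, so step 2 gives $E[Q(X)]\ge0.874F^*$. The first claim follows from Theorem 4.1 and $\frac35\cdot0.874>0.524$.

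For the second claim, take a presentation $G=\sum h_j\ge0$ and an optimal solution $(Y,\mu)$ of its relaxation. Let $Q_j$ be the surrogate of $h_j$, and let $Q=\sum Q_j$. Then

$$\operatorname{sdp}(G)\le\sum_jE_{\mu_j}[Q_j].$$

The right side is obtained from the multilinear polynomial $Q$ by substituting $Y_{ab}$ for $x_ax_b$.

Every monomial of $Q$ lies within some scope, so its variables have a local distribution consistent with $Y$. Setting $x_\sigma=1$ and $x_\tau=-1$ therefore gives a feasible solution of the same value for the digraph of Lemma 4.2. Fact A yields $\max Q\ge0.874\operatorname{sdp}(G)$, and Theorem 4.1 yields $\max G\ge\frac35\max Q$. □

**Example: max graph cut.** An edge $e$ contributes $2\min\{|X\cap e|,1\}-|X\cap e|$. Here $k=2$, and $Q_f$ differs from $f$ only by $1/25$ on the empty set. The same construction covers hyperedges of any size, with weights on their vertices.

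### 6.2 Approximation and scalability of parallel contraction

**Theorem 6.2.** *Fix $\varepsilon$. On every non-negative separable sum given as in Section 2, Algorithm 2 uses $O(N\log^3N)$ work and $O(\log^3N)$ depth. Its expected value is at least $(\alpha^*-101\varepsilon)F^*$.*

*Proof.* Normalization and sampling need only prefix sums and binary searches. Since $m=O(n)$, Lemma 5.2 bounds the cost of step 3. Step 4 evaluates $H$ on $O(1)$ sets.

Suppose the events in Lemmas 5.1 and 5.2 hold. Let $H'$ be the function left after contraction and deletion, and put $G=c+WH'+3\varepsilon W$. On unions of classes we have $H-\varepsilon\le H'\le H$, and so $G\ge F'\ge0$. Also,

$$\operatorname{sdp}(G)\ge c+W\max H-3\varepsilon W\ge F^*-5\varepsilon W.$$

By the definition of $\alpha^*$, we get $\max G\ge\alpha^*F^*-5\varepsilon W$. The set $X$ chosen in step 4 satisfies

$$F'(X)\ge c+WH(X)-2\varepsilon W\ge\max G-5\varepsilon W.$$

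Hence $E[F(X^\varepsilon)]\ge\alpha^*F^*-11\varepsilon W\ge(\alpha^*-99\varepsilon)F^*$.

The two events fail with total probability at most $2\varepsilon$. Since $F\ge0$, this costs at most $2\varepsilon F^*$. □

### 6.3 Optimality

**Theorem 6.3.** *We have $\alpha^*\le\frac98\cdot4^{-1/3}<0.709$. Under the Unique Games Conjecture, every constant ratio above $\alpha^*$ is NP-hard to achieve on non-negative separable sums. Under the same conjecture, ratio 0.709 is NP-hard to achieve on non-negative functions of the form weighted coverage minus modular cost.*

*Proof.* Let $\alpha>\alpha^*$, and take a presentation of some $G\ge0$ with $\max G<\alpha\operatorname{sdp}(G)$. Make its terms non-negative by Lemma 3.1, rescale them, and apply Fact B. The hard instances are non-negative separable sums, even if a tuple repeats a variable.

For the numerical bound, let $G$ be the average over all four-element sets $S\subseteq V$ of

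$$h_S(X)=1[X\cap S\ne\emptyset]-\tfrac14|X\cap S|\ \ge0.$$

Let $\mu_S$ choose all of $S$ with probability $1/9$, and each singleton with probability $2/9$. An element is then present with probability $1/3$, and a pair with probability $1/9$. These are the moments of a product distribution on $V$, so the solution is feasible. Its value is $\frac89\cdot\frac34=\frac23$.

A set that omits a fraction $y$ of $V$ has value $y-y^4+o(1)\le\frac34\cdot4^{-1/3}+o(1)$ as $n\to\infty$. This bounds $\alpha^*$. Applying Fact B to this instance for a large fixed $n$ gives the last claim. □

**Example: set cover.** The last claim concerns the weighted version of the set cover objective in [3]. Together with Theorem 6.1, it places the approximability of the non-negative instances between 0.524 and 0.709, under the conjecture. They are therefore harder than directed cuts, but easier than general submodular functions.

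## 7 Related work

**The same problem by other methods.** Double greedy has been parallelized in shared memory [3] and in few rounds of value queries [10, 11, 12]. These algorithms apply to all non-negative submodular functions, and their worst-case ratio is at most 1/2. Li, Liu and Vondrák [13] exceed 1/2 on instances where a random set falls noticeably below 1/2. For general succinctly described functions, a better constant than 1/2 is impossible unless NP = RP [14].

Austrin [15] proves Unique Games hardness 0.695 for sums of general submodular terms of bounded arity. Our four-element example follows his use of pairwise independence.

**The same methods for other problems.** For constraints of bounded arity, the optimality of the basic relaxation is due to Raghavendra [4]. Rounding by contraction is due to Raghavendra and Steurer [5], and a nearly linear time implementation to Steurer [16]. Lemma 5.2 is a parallel version of those ideas. Its proof uses Frank–Wolfe steps [17] and matrix multiplicative weights [18].

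The sets $e(u)$ come from systematic sampling [19]. Noisy rounding appears in Trevisan's parallel Max-Dicut algorithm [20] and in the smoothed local search of [2]. To our knowledge, the comparison in Theorem 4.1 is new. A proof of the Unique Games Conjecture has recently been announced [21], and it would remove that hypothesis from Theorem 6.3.

## 8 Discussion

On explicit non-negative separable sums, a parallel algorithm can exceed the guarantee of sequential double greedy. Under the Unique Games Conjecture, it comes arbitrarily close to the point where the problem becomes NP-hard.

The results have three limitations. The interval $[0.524,0.709]$ is wide, although any better lower bound on $\alpha^*$ would apply to Algorithm 2 unchanged. The constants in Algorithm 2 grow very quickly with $1/\varepsilon$, and we make no claim about its practical speed. Finally, we do not settle whether sums of arbitrary submodular terms admit an advantage over 1/2 that is independent of their arity.

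## A Proof of the surrogate bound

Both claims of Theorem 4.1 are preserved by non-negative combinations and by replacing $X$ with $V\setminus X$. Both are equalities for affine functions. So it suffices to treat one normalized term $f$.

Write $k=j+\varphi$ with $j=\lfloor k\rfloor\ge2$. Put $P=(4/5)^j$ and $t=w(X)-1\in[-1,k-1]$. Then

$$Q_f(X)=1+\tfrac34P\,t\Big(1-\frac t{k-1}\Big).$$

**Domination.** If $t\ge0$, then $Q_f(X)\ge1=f(X)$. If $t<0$, the factor multiplying $t$ is at most $\frac34\cdot\frac{16}{25}\cdot2<1$, so $Q_f(X)\ge1+t=f(X)$.

**Value after noise.** Apply Lemma 2.2 with the elements of $X$ placed first. After the flips, an element of $X$ is absent with probability $1/5$, and any other element with probability $4/5$. Thus

$$1-E[f(X^{1/5})]\le M(t):=\int_0^1(4/5)^{|e(u)|}\,4^{-a_t(u)}\,du.$$

Here $a_t(u)$ counts the points of $u+\mathbb Z$ in $[0,1+t)$. Also $|e(u)|=j+1$ for $u<\varphi$, and $|e(u)|=j$ otherwise.

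Since $f(\emptyset)=0$ and $f(V)=1$, it remains to prove

$$D(t):=M(t)+\frac9{20}P\Big(t-\frac{t^2}{k-1}\Big)\le\frac15.$$

*Case 1: $|t|\le1$.* We have $M(0)=P(5-\varphi)/20$. For $t\le0$,

$$M(t)-M(0)=\frac34\int_{1+t}^1(4/5)^{|e(u)|}\,du\le\frac34P|t|.$$

For $t\ge0$,

$$M(t)-M(0)=-\frac3{16}\int_0^t(4/5)^{|e(u)|}\,du\le-\frac3{20}Pt.$$

For either sign,

$$D(t)\le M(0)+\frac3{10}P|t|-\frac{9Pt^2}{20(k-1)}\le M(0)+\frac{P(k-1)}{20}=\frac{(j+4)(4/5)^j}{20}.$$

The last expression decreases for $j\ge2$, and equals $0.192$ at $j=2$.

*Case 2: $1\le t\le2$.* Now $M(t)\le P(7-3t)/64$. Using $k-1\le j$ and maximizing over $t$,

$$D(t)\le P\Big[\frac7{64}+\Big(\frac9{20}-\frac3{64}\Big)t-\frac{9t^2}{20j}\Big]\le(4/5)^j(0.11+0.091j).$$

This sequence is log-concave. Its maximum is at $j=3$, where it is below $0.197$.

*Case 3: $t\ge2$.* Now $M(t)\le P/64$. Maximizing in the same way,

$$D(t)\le(4/5)^j\Big(\frac1{64}+\frac{9j}{80}\Big).$$

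This sequence is also log-concave. Its maximum is at $j=4$, where it is below $0.191$. □

## B Proof of the contraction lemma

### B.1 Finding a bounded improving vector

**Lemma B.1.** *Fix $K\ge1$ and $\varepsilon\in(0,1]$. There is a constant $R$ with the following property. Let $C$ be symmetric, with $O(m)$ non-zero entries and $\sum_{a,b}|C_{ab}|\le K$. With $O(m\log^3m)$ work and $O(\log^3m)$ depth one can find $z$ with*

$$\|z\|_\infty\le R,\qquad z^TCz\ge\max_{x_a=\pm1}x^TCx-\varepsilon.$$

*The failure probability can be made any prescribed positive constant.*

*Proof.* Discard zero rows. Put

$$d_a=\sum_b|C_{ab}|,\qquad d=\sum_ad_a,\qquad \pi_a=d_a/d,\qquad A_{ab}=C_{ab}/\sqrt{d_ad_b}.$$

By the Schur test, both $A$ and its entrywise absolute value have norm at most 1. For an optimal $x$, the unit vector $u_a=\sqrt{\pi_a}\,x_a$ satisfies $u^TAu=x^TCx/d$. Let $\gamma=\varepsilon/(6K)$ and $\lambda=1+1/\gamma$.

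*Regret bound.* We use the following form of the bound in [18]. Let $G_1,G_2,\dots$ be symmetric matrices of order $O(m)$ and norm at most $1+\lambda$. Let $Z_t$ be $\exp(\theta\sum_{s<t}G_s)$, scaled to have trace one. For a suitable constant $\theta$ and $T=O(\log m)$,

$$\frac1T\sum_{t\le T}\langle G_t,Z_t\rangle\ge\frac1T\sum_{t\le T}u^TG_tu-\gamma.$$

*Sketching.* At step $t$, multiply $\exp(\frac\theta2\sum_{s<t}G_s)$ by a fresh Gaussian matrix with $O(\log m)$ columns. Let $\tilde Z_t$ be the Gram matrix of the resulting rows, scaled to have trace one. By the Johnson–Lindenstrauss lemma, with high probability

$$|(\tilde Z_t-Z_t)_{ab}|\le\frac{\gamma}{2(1+\lambda)}\sqrt{(Z_t)_{aa}(Z_t)_{bb}}\qquad\text{for all }a,b.$$

The exponent has norm $O(\log m)$. Replacing the exponential by a Taylor polynomial of degree $O(\log m)$ therefore adds an arbitrarily small inverse polynomial error. Hence $|\langle A-\lambda\Pi,\tilde Z_t-Z_t\rangle|\le\gamma$ for every coordinate projection $\Pi$ simultaneously.

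*Choice of $G_t$.* Let $\Pi_t$ project onto the coordinates with $(\tilde Z_t)_{aa}>\lambda\pi_a/\gamma$, and set $G_t=A-\lambda\Pi_t$. These coordinates have $\pi$-mass at most $\gamma/\lambda$, so $u^TG_tu\ge u^TAu-\gamma$. The step that maximizes $\langle G_t,\tilde Z_t\rangle$ therefore has

$$\langle G_t,\tilde Z_t\rangle\ge u^TAu-3\gamma.$$

Fix that step. Splitting a vector according to $\Pi_t$, and using $2ab\le\gamma a^2+b^2/\gamma$, gives

$$G_t\preceq(I-\Pi_t)A(I-\Pi_t)+\gamma I.$$

Zero the rows and columns of $\tilde Z_t$ selected by $\Pi_t$, and divide entry $(a,b)$ by $\sqrt{\pi_a\pi_b}$. The resulting matrix $Y'\succeq0$ has diagonal at most $\lambda/\gamma$, and $\langle C,Y'\rangle\ge x^TCx-4\gamma d$.

*Rounding.* Draw a Gaussian vector with covariance $Y'$, using its known factor, and clip each coordinate to $[-R,R]$. For a large enough constant $R$, clipping changes every second moment by at most $\gamma$. The clipped vector $z$ thus has $E[z^TCz]\ge x^TCx-5\gamma d$. Since $|z^TCz|\le dR^2$, the best of a constant number of draws loses at most a further $\gamma d$ with the required probability.

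*Cost.* There are $O(\log m)$ steps. Each applies $O(\log m)$ successive sparse matrix products to $O(\log m)$ vectors. Each product takes $O(m)$ work per vector and $O(\log m)$ depth. □

### B.2 Proof of Lemma 5.2

Let $\delta=\varepsilon/(r+1)^2$ and $\Lambda=2/(\varepsilon\delta^2)$. For a symmetric matrix $Y$, let $Y_j$ be its principal submatrix on $S_j\cup\{0\}$. Define

$$\Phi(Y)=\frac1m\sum_j\max_{\mu}\Big(E_\mu[h_j]-\Lambda\big\|Y_j-E_\mu[xx^T]\big\|_F^2\Big).$$

Each inner problem is a convex quadratic program of constant size. The function $\Phi$ is concave and at most 1. Also $\Phi(xx^T)\ge H(x)$ for every set $x$.

**Raising $\Phi$.** Let $\mu_j$ be the maximizers at $Y$, and put

$$C=\frac{2\Lambda}m\sum_j\big(E_{\mu_j}[xx^T]-Y_j\big),$$

with each summand padded by zeros. Keeping the $\mu_j$ fixed shows that

$$\Phi(Y+\Delta)\ge\Phi(Y)+\langle C,\Delta\rangle-\frac\Lambda m\sum_j\|\Delta_j\|_F^2.\tag{1}$$

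Since $\Phi$ is concave, (1) also shows that $C$ is its gradient at $Y$.

Start at $Y=0$, where $\Phi\ge-\Lambda(r+1)^2$, and accept only steps that increase $\Phi$. The average of $\|Y_j-E_{\mu_j}[xx^T]\|_F^2$ then stays at most $(r+1)^2+1/\Lambda$. By Cauchy–Schwarz, $\sum|C_{ab}|\le K$ for a constant $K$ that depends only on $r$ and $\Lambda$.

In each step, obtain $z$ from Lemma B.1 and try $Y+\beta(zz^T-Y)$, where

$$\beta=\frac{\varepsilon}{8\Lambda(r+1)^2R^4}$$

and we take $R\ge1$. All entries of $Y$ remain bounded by $R^2$.

Suppose $\Phi(Y)<\max H-2\varepsilon$. Concavity gives $\langle C,xx^T-Y\rangle>2\varepsilon$ for an optimal $x$, so $\langle C,zz^T-Y\rangle>\varepsilon$. By (1), the step gains at least $\beta\varepsilon/2$. After a fixed constant number of steps, $\Phi(Y)\ge\max H-2\varepsilon$ with probability at least $1-\varepsilon$.

**The partition.** The matrix $Y$ is a convex combination of $0$ and $O(1)$ matrices $zz^T$ with $\|z\|_\infty\le R$. Round these vectors to a sufficiently fine constant grid. This gives $\hat Y\succeq0$ with $\Phi(\hat Y)\ge\max H-3\varepsilon$. Place two elements in the same class when all their rounded coordinates agree. There are $O(1)$ classes.

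**Deleting terms.** Let $\mu_j$ now be the maximizers at $\hat Y$. The average penalty is at most $1+3\varepsilon\le2$. So at most $\varepsilon m$ terms have a moment that differs from $\hat Y$ by more than $\delta$. Delete them. The remaining terms satisfy

$$\frac1m\sum_jE_{\mu_j}[h_j]\ge\max H-4\varepsilon.$$

**Contracting.** Suppose $a$ and $b$ lie in one class and in the scope of a remaining term. Then $\hat Y_{ab}=\hat Y_{aa}\ge1-\delta$, so they disagree under $\mu_j$ with probability at most $\delta$.

Within each scope, overwrite all members of a class by one representative. This costs at most $r\delta\le\varepsilon$ per term. The resulting distributions on classes still have moments within $\delta$ of $\hat Y$.

**Restoring feasibility.** Consider the index $0$ and the classes that occur in remaining terms. On these indices, let $Y'$ have unit diagonal and off-diagonal entries $(1-\varepsilon)\hat Y_{ab}$. Since $(1-\varepsilon)\hat Y_{aa}\le(1-\varepsilon)(1+\delta)\le1$, we have $Y'\succeq0$. Extend it by the identity on the other classes.

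Replace $\mu_j$ by $(1-\varepsilon)\mu_j$ plus the measure whose density, relative to the uniform distribution, is

$$\varepsilon+(1-\varepsilon)\sum_{a<b}\big(\hat Y_{ab}-E_{\mu_j}[x_ax_b]\big)x_ax_b.$$

The sum runs over pairs from the contracted scope together with $0$. This density is non-negative because $(r+1)^2\delta=\varepsilon$, and its total mass is $\varepsilon$.

The new distribution has exactly the moments $Y'$. Since $h_j\ge0$, it keeps at least a $1-\varepsilon$ fraction of the value of the term. We have thus constructed a feasible solution of value at least $\max H-6\varepsilon$. □
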